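# A Likelihood-Ratio Analysis of Generalized Linear Bandits with Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Russac, Faury, Cappé and Garivier (2021) showed that optimism around the unprojected, discounted maximum-likelihood estimator has dynamic regret $\widetilde{\mathcal O}(c_\mu^{-1/3}d^{2/3}\Gamma_T^{1/3}T^{2/3})$ in abruptly changing self-concordant bandits. Their proof needs a weighted Bernstein inequality for self-normalized martingales and an implicit comparison between several random norms. We give a short, self-contained proof that needs neither. A Gaussian average of likelihood ratios and one Taylor formula show that the estimator stays close to the parameter set, and a confidence ellipsoid follows directly. The proof covers the original algorithm and exploration bonus, with any regularization and the same range of discount factors. It also gives the gap-dependent bound.

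## 1 INTRODUCTION

Generalized linear bandits (GLB), introduced by Filippi et al. (2010), extend linear bandits to rewards such as clicks, whose mean is a non-linear function of the features. When the environment changes over time, a natural strategy is to discount old observations in the maximum-likelihood estimator (MLE). Russac et al. (2021) analyzed this strategy for self-concordant models. Their algorithm, SC-D-GLUCB, never projects the MLE, and its bonus scales as $c_\mu^{-1/2}$ rather than $c_\mu^{-1}$, where $c_\mu$ is the smallest slope of the mean function over the admissible range.

Two difficulties account for the length of their proof. **(1)** The noise is measured in a norm built from its conditional variances, which calls for a Bernstein inequality for weighted vector martingales. **(2)** The MLE may leave the parameter set, and the curvature of the likelihood then depends on the very error that is to be bounded.

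For **(1)**, Wang et al. (2026) showed that unweighted self-normalized inequalities can replace weighted ones, and Lee and Oh (2026) worked with likelihood ratios instead. Both papers analyze other algorithms. For **(2)**, the usual remedy is to project or constrain the estimator, which SC-D-GLUCB was designed to avoid.

We treat both difficulties with one inequality. It comes from averaging likelihood ratios over Gaussian shifts of the true parameter, with precision equal to the regularization parameter. With this choice the squared estimation error cancels from the analysis, leaving an explicit bound on the norm of the MLE.

## 2 BACKGROUND

### 2.1 Setting and Assumptions

The setting is that of Russac et al. (2021). At round $t\le T$, the learner chooses $a_t$ in a set $\mathcal A_t\subset\mathbb R^d$ and receives $r_{t+1}$. Let $\mathcal F_t$ be generated by the earlier rounds, $\mathcal A_t$, $a_t$ and the unknown parameter $\theta_t^\star$. Given $\mathcal F_t$, the reward has law $\mathbb P_{\theta_t^\star}(\cdot|a_t)$, where
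$$d\mathbb P_\theta(r|a)=\exp\big(r\,a^\top\theta-b(a^\top\theta)+h(r)\big)\,d\nu(r),\qquad\theta\in\mathbb R^d .$$
The mean function is $\mu=\dot b$. The parameter changes at most $\Gamma_T$ times, and the dynamic regret is
$$R_T=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\mu(a^\top\theta_t^\star)-\mu(a_t^\top\theta_t^\star)\Big).$$
We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_A^2=u^\top Au$.

**Assumption 1.** For all $t$ and $a\in\mathcal A_t$, $\|\theta_t^\star\|\le S$ and $\|a\|\le1$.

**Assumption 2.** The rewards lie in $[0,m]$.

**Assumption 3.** The function $\mu$ is $k_\mu$-Lipschitz, and $c_\mu=\inf_{|z|\le S}\dot\mu(z)>0$.

**Assumption 4** (Self-concordance). $|\ddot\mu|\le\dot\mu$.

The laws of the family have the same null sets, so they are all supported on $[0,m]$. Hence $0\le\mu\le m$ on $\mathbb R$. Also $0\le\dot\mu\le k_\mu$ on $\mathbb R$.

### 2.2 Likelihood Ratios in Stationary GLB

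Mixtures of likelihood ratios go back to Robbins and Siegmund (1970), and Abbasi-Yadkori et al. (2011) used Gaussian mixtures for linear bandits. Bounding such a mixture from below through the smoothness of the log-likelihood is in the spirit of Kakade and Ng (2004). Confidence sets of this kind for exponential families and generalized linear models were developed by Chowdhury et al. (2023), Lee et al. (2024), Kirschner et al. (2025) and Clerico et al. (2025). The last paper points out that a forecaster used only in the analysis may depend on the true parameter. Emmenegger et al. (2023) studied weighted likelihood ratios.

Self-concordance was applied to logistic regression by Bach (2010) and to logistic bandits by Faury et al. (2020).

### 2.3 Forgetting in Non-Stationary Environments

Russac et al. (2019) analyzed discounting for linear bandits. Russac et al. (2021) combined that analysis with a weighted extension of the Bernstein inequality of Faury et al. (2020). Wang et al. (2023, 2026) simplified the treatment of weights, while still relying on self-normalized concentration. With a different algorithm, they also removed $c_\mu$ from the leading term of the regret under abrupt changes.

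The closest work in technique is Lee and Oh (2026). They bound discounted likelihood ratios by Jensen's inequality at a fixed time and then take a union bound, as we do. Their estimator is a constrained mirror-descent iterate. Its analysis also uses a mirror-descent inequality, a mix-loss comparison, a second concentration bound for the drift, and a lower bound on the regularization.

### 2.4 Contributions

We prove the main theorem of Russac et al. (2021), their Theorem 2, together with their gap-dependent Theorem 1. Our probabilistic step, Lemma 1, assembles the known ideas credited above. The new step is Proposition 1, which turns that lemma into a confidence ellipsoid around the unprojected MLE, small enough for the original bonus. No result from the bandit literature is used without proof. Table 1 compares the two analyses.

| Step | Russac et al. (2021) | This paper |
|---|---|---|
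| Noise | Bernstein supermartingale and two truncated Gaussians | Jensen's inequality and a Gaussian integral |
| Unprojected MLE | Implicit inequality in a norm that depends on the MLE | Explicit bound on $\lVert\hat\theta_t\rVert$ |
| Matrices | $\mathbf V_t,\mathbf G_t,\widetilde{\mathbf G}_t,\widetilde{\mathbf H}_t$ and windowed versions | One Gram matrix, plus multiples of the identity |
| Old observations | Bias and noise terms carried into the regret | One Lipschitz bound, absorbed by the bonus |

*Table 1: Ingredients of the two proofs.*

## 3 ALGORITHM AND RESULTS

### 3.1 Algorithm

Fix $T\ge2$, $\delta\in(0,1]$, $\lambda>0$ and $\gamma\in(1/2,1)$. Let $f_s(\theta)=b(a_s^\top\theta)-r_{s+1}a_s^\top\theta$. The estimator $\hat\theta_t$ is the minimizer over $\mathbb R^d$ of
$$L_t(\theta)=\sum_{s<t}\gamma^{t-1-s}f_s(\theta)+\frac\lambda2\|\theta\|^2 .$$
Define
$$\Sigma_t=\sum_{s<t}\gamma^{t-1-s}a_sa_s^\top,\qquad V_t=\Sigma_t+\frac{\lambda}{c_\mu}I .$$
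SC-D-GLUCB plays
$$a_t\in\arg\max_{a\in\mathcal A_t}\ \mu(a^\top\hat\theta_t)+\frac{\beta}{\sqrt{c_\mu}}\|a\|_{V_t^{-1}},
\qquad
\beta=k_\mu\sqrt\lambda\Big(1+\bar S+\sqrt{1+\bar S}\,y+y^2\Big)^{3/2},$$
where
$$\bar S=S+\frac{2Sk_\mu+m}{T\lambda(1-\gamma)},\qquad y=\frac1{2m}+\frac{2m\Lambda}{\lambda},$$
$$\Lambda=\log\frac T\delta+d\log2+\frac d2\log\Big(1+\frac{k_\mu(1-T^{-2})}{d\lambda(1-\gamma^2)}\Big).$$
In the notation of Russac et al. (2021), $\beta=\beta_T^\delta$ and $y=\rho_T^\delta/\sqrt\lambda$.

### 3.2 Regret Upper Bounds

Assumptions 1–4 hold throughout. The next assumption is needed only for Theorem 1.

**Assumption 5.** At every round, the mean of each suboptimal action is at least $\Delta>0$ below the optimal mean.

Set
$$E_T=d\Big(1+\frac{c_\mu}{\lambda}\Big)\Big[T\log\frac1\gamma+\log\Big(1+\frac{c_\mu}{d\lambda(1-\gamma)}\Big)\Big].$$
The notation $\widetilde{\mathcal O}$ hides logarithmic factors and constants depending on $S,m,k_\mu$. The tuned values of $\gamma$ below are understood to lie in $(1/2,1)$.

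**Theorem 1** (Gap-dependent bound). *Under Assumption 5, with probability at least $1-\delta$,*
$$R_T\le\frac{2m\log T}{1-\gamma}\,\Gamma_T+\frac{4\beta^2E_T}{c_\mu\Delta}.$$
*For $\gamma=1-\sqrt{c_\mu\Gamma_T}/(d\sqrt T)$ and $\lambda=d\log T$, the regret is $\widetilde{\mathcal O}(\Delta^{-1}c_\mu^{-1/2}d\sqrt{\Gamma_TT})$.*

**Theorem 2** (Worst-case bound). *With probability at least $1-\delta$,*
$$R_T\le\frac{2m\log T}{1-\gamma}\,\Gamma_T+\frac{2\beta}{\sqrt{c_\mu}}\sqrt{TE_T}.$$
*For $\gamma=1-\big(c_\mu^{1/2}\Gamma_T/(dT)\big)^{2/3}$ and $\lambda=d\log T$, the regret is $\widetilde{\mathcal O}(c_\mu^{-1/3}d^{2/3}\Gamma_T^{1/3}T^{2/3})$.*

These statements imply Theorems 1 and 2 of Russac et al. (2021). Appendix D matches the constants and explains the factor $m$ in the first term.

## 4 KEY ARGUMENTS

The analysis has one probabilistic step and one deterministic step. We state them here and prove them in Appendices A and B.

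### 4.1 A Tail Inequality for Weighted Likelihood Ratios

For $u\in\mathbb R^d$, consider the log-likelihood gained by shifting every past parameter by $u$:
$$M_t(u)=\sum_{s<t}\gamma^{t-1-s}\big[f_s(\theta_s^\star)-f_s(\theta_s^\star+u)\big].$$
Each observation is compared with its own true parameter, so the next lemma needs no stationarity. Let
$$\ell=\log\frac T\delta+\frac d2\log\Big(1+\frac{k_\mu}{d\lambda(1-\gamma)}\Big).$$

**Lemma 1.** *With probability at least $1-\delta$,*
$$M_t(u)\le\ell+\frac\lambda2\|u\|^2\qquad\text{for all }t\le T\text{ and }u\in\mathbb R^d.\tag{1}$$

### 4.2 Locating the MLE

Define the total weight of outdated observations, and the set of rounds where it is small:
$$W_t=\sum_{s<t}\gamma^{t-1-s}\,\mathbf 1\{\theta_s^\star\ne\theta_t^\star\},\qquad\mathcal T=\{t\le T:\ W_t\le1/2\}.$$

**Proposition 1.** *Let $x=m/\lambda+\sqrt{2\ell/\lambda}$. If (1) holds, then for every $t\in\mathcal T$,*
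$$\|\hat\theta_t\|\le S+x\qquad\text{and}\qquad c_\mu\|\hat\theta_t-\theta_t^\star\|_{V_t}^2\le6\lambda(1+x^2)(S+x)^2 .$$

The proof evaluates $L_t(\theta_t^\star)-L_t(\hat\theta_t)$ by Taylor's formula and bounds it by (1). Both expressions contain $\frac\lambda2\|\hat\theta_t-\theta_t^\star\|^2$, and cancelling this term gives the first claim. Self-concordance is then needed only over a distance $x$ outside the parameter set, which gives the second.

The resulting radius is covered by the bonus (Lemma 2). The regret bounds follow by optimism, after counting the rounds outside $\mathcal T$.

## 5 DISCUSSION

**A smaller bonus.** The two displayed regret inequalities use $\beta$ only through Lemma 2. They therefore remain true if $\beta$ is replaced, in the algorithm and in the bounds, by $k_\mu\sqrt{6\lambda(1+x^2)}\,(S+x)$. This grows like $S$ rather than $S^{3/2}$.

**Sliding windows.** Lemma 1 and Proposition 1 use only that the weights are deterministic, lie in $[0,1]$, and sum to at most $1/(1-\gamma)$. They hold for a window of length $\tau$, with $\tau$ in place of $1/(1-\gamma)$.

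**The union bound.** The weights change with $t$, so Lemma 1 is proved separately at each round. Wu (2026) shows that a $\log T$ cost of this kind is unavoidable for discounted least squares.

**Scope.** We use the exponential-family form of the rewards, which is a hypothesis of the original regret theorems. The tail inequality of Russac et al. (2021, Theorem 3) applies to general bounded martingale differences. We bypass that inequality and do not reprove it.

---

# Supplementary Material

Appendix A proves Lemma 1. Appendix B proves Proposition 1 and both theorems. Appendix C proves three standard inequalities, (C1)–(C3), used along the way. Appendix D compares our constants with the published ones.

## A TAIL INEQUALITY FOR WEIGHTED LIKELIHOOD RATIOS

**Proof of Lemma 1.** Fix $t$. For fixed $u$, the variable $\exp[f_s(\theta_s^\star)-f_s(\theta_s^\star+u)]$ is a likelihood ratio, so its mean given $\mathcal F_s$ is $1$. By Jensen's inequality, its power of exponent $\gamma^{t-1-s}\in[0,1]$ has conditional mean at most $1$. Successive conditioning gives $\mathbb E\,e^{M_t(u)}\le1$.

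Put $Q(u)=M_t(u)-\frac\lambda2\|u\|^2$. By Tonelli's theorem,
$$\mathbb E\int_{\mathbb R^d}e^{Q(u)}\,du\le(2\pi/\lambda)^{d/2}.$$
Since $\lambda I\preceq-\nabla^2Q\preceq\lambda I+k_\mu\Sigma_t$, the function $Q$ has a maximizer $\bar u$, and $Q(u)\ge Q(\bar u)-\frac12\|u-\bar u\|^2_{\lambda I+k_\mu\Sigma_t}$. Therefore
$$\int_{\mathbb R^d}e^{Q(u)}\,du\ge e^{\max Q}\,(2\pi/\lambda)^{d/2}\det\Big(I+\frac{k_\mu}{\lambda}\Sigma_t\Big)^{-1/2}.$$
These two displays and (C2) give
$$\mathbb E\,e^{\max Q}\le\Big(1+\frac{k_\mu}{d\lambda(1-\gamma)}\Big)^{d/2}=\frac\delta T\,e^{\ell}.$$
By Markov's inequality, $\mathbb P(\max Q>\ell)\le\delta/T$. A union bound over $t$ finishes the proof. ∎

## B REGRET ANALYSIS

### B.1 Proof of Proposition 1

Fix $t\in\mathcal T$. Write $\theta^\star=\theta_t^\star$, $\hat\theta=\hat\theta_t$ and $u=\hat\theta-\theta^\star$.

**Norm of the MLE.** The function $\varphi(v)=L_t(\theta^\star+vu)$ satisfies $\varphi'(1)=0$. Integration by parts gives
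$$L_t(\theta^\star)-L_t(\hat\theta)=\int_0^1v\,\varphi''(v)\,dv=K+\frac\lambda2\|u\|^2,\tag{2}$$
where
$$K=\sum_{s<t}\gamma^{t-1-s}(a_s^\top u)^2\int_0^1v\,\dot\mu\big(a_s^\top(\theta^\star+vu)\big)\,dv\ \ge0 .$$

For any $\theta$,
$$f_s(\theta)-f_s(\theta+u)=a_s^\top u\,\Big(r_{s+1}-\int_0^1\mu\big(a_s^\top(\theta+vu)\big)\,dv\Big).$$
As $0\le\mu\le m$, replacing $\theta=\theta_s^\star$ by $\theta=\theta^\star$ changes this quantity by at most $m\|u\|\,\mathbf 1\{\theta_s^\star\neq\theta^\star\}$. Hence
$$\sum_{s<t}\gamma^{t-1-s}\big[f_s(\theta^\star)-f_s(\hat\theta)\big]\le M_t(u)+mW_t\|u\| .$$
Add the penalty terms, and use (1), $W_t\le1/2$ and $\|u\|\le S+\|\hat\theta\|$:
$$L_t(\theta^\star)-L_t(\hat\theta)\le\ell+\frac\lambda2\|u\|^2+\frac m2\big(S+\|\hat\theta\|\big)+\frac\lambda2\big(S^2-\|\hat\theta\|^2\big).\tag{3}$$

The term $\frac\lambda2\|u\|^2$ cancels between (2) and (3). With $\eta=m/(2\lambda)$, so that $x=2\eta+\sqrt{2\ell/\lambda}$, what remains is
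$$\frac{2K}\lambda+\big(\|\hat\theta\|-\eta\big)^2\le(S+\eta)^2+\frac{2\ell}\lambda\le(S+x-\eta)^2 .$$
Both terms on the left are non-negative. Thus
$$\|\hat\theta\|\le S+x,\qquad K\le\frac\lambda2(S+x)^2.\tag{4}$$

**Confidence ellipsoid.** By (4) and convexity, $\|\theta^\star+vu\|\le S+vx$ for $v\in[0,1]$. By (C1) and $e^{-v}\ge1-v$, each integral in $K$ is at least
$$c_\mu\int_0^1v(1-v)^x\,dv=\frac{c_\mu}{(x+1)(x+2)} .$$
So $c_\mu\|u\|_{\Sigma_t}^2\le(x+1)(x+2)K$. Since also $\|u\|\le2(S+x)$, (4) gives
$$c_\mu\|u\|_{V_t}^2=c_\mu\|u\|_{\Sigma_t}^2+\lambda\|u\|^2\le\lambda(S+x)^2\Big(5+\frac{3x}2+\frac{x^2}2\Big)\le6\lambda(1+x^2)(S+x)^2 .$$
The last step uses $2x\le1+x^2$. ∎

### B.2 The Exploration Bonus

**Lemma 2.** $6\lambda k_\mu^2(1+x^2)(S+x)^2\le\beta^2$.

*Proof.* Write $d\log2=\frac d2\log4$ in $\Lambda$. Since $4(1-T^{-2})\ge1+\gamma$, we get $\Lambda\ge\ell$. Also $\Lambda\ge2\log2>1$. By the AM–GM inequality,
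$$x=\frac m\lambda+\sqrt{\frac{2\ell}\lambda}\le\frac m\lambda+\frac1{2m}+\frac{m\ell}\lambda\le y .$$
For $p,q\ge0$, AM–GM applied to $p/2,p/2,q$ gives $\frac{27}4p^2q\le(p+q)^3$. Taking $p=S+x$ and $q=1+x^2$,
$$6(1+x^2)(S+x)^2\le(1+S+x+x^2)^3\le\Big(1+\bar S+\sqrt{1+\bar S}\,y+y^2\Big)^3 .\qquad∎$$

### B.3 Proofs of Theorems 1 and 2

Work on the event (1), and let $g_t\in[0,m]$ be the regret of round $t$.

**Rounds outside $\mathcal T$.** If $t\notin\mathcal T$, there is a latest time $\tau\le t$ with $\theta_\tau^\star\ne\theta_{\tau-1}^\star$. Only indices $s<\tau$ contribute to $W_t$. Using $T-1\le T^2/4$ and $\gamma>1/2$,
$$\frac12<W_t\le(T-1)\gamma^{t-\tau}\le\frac{T^2}2\gamma^{t-\tau+1}.$$
Since $\log(1/\gamma)\ge1-\gamma$, this forces $1\le t-\tau+1<2\log T/(1-\gamma)$. Each change thus accounts for at most $2\log T/(1-\gamma)$ such rounds, and
$$\sum_{t\notin\mathcal T}g_t\le\frac{2m\log T}{1-\gamma}\,\Gamma_T.\tag{5}$$

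**Rounds in $\mathcal T$.** Proposition 1 and Lemma 2 give, for every $a\in\mathcal A_t$,
$$\big|\mu(a^\top\hat\theta_t)-\mu(a^\top\theta_t^\star)\big|\le k_\mu\|\hat\theta_t-\theta_t^\star\|_{V_t}\|a\|_{V_t^{-1}}\le\frac\beta{\sqrt{c_\mu}}\|a\|_{V_t^{-1}} .$$
The index of each action therefore dominates its mean. The index of $a_t$ is the largest, and it exceeds the mean of $a_t$ by at most twice its bonus. So $g_t\le2\beta c_\mu^{-1/2}\|a_t\|_{V_t^{-1}}$, and (C3) yields
$$\sum_{t\in\mathcal T}g_t^2\le\frac{4\beta^2E_T}{c_\mu}.\tag{6}$$

Under Assumption 5 we have $g_t\le g_t^2/\Delta$, so (5) and (6) give the inequality of Theorem 1. In general $\sum_{t\in\mathcal T}g_t\le(T\sum_{t\in\mathcal T}g_t^2)^{1/2}$, which gives the inequality of Theorem 2.

**Tuning.** Let $\lambda=d\log T$. The tuned values of $\gamma$ are below $1$, so $\Gamma_T\ge1$.

If $T(1-\gamma)<1$, then $R_T\le mT\le m\Gamma_T/(1-\gamma)$. Otherwise $\bar S=\mathcal O(1)$ and $y=\widetilde{\mathcal O}(1)$, so $\beta=\widetilde{\mathcal O}(\sqrt d)$. In that case also $E_T=\widetilde{\mathcal O}(dT(1-\gamma))$, because $c_\mu\le k_\mu$ and $\log(1/\gamma)\le2(1-\gamma)$.

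In either case we obtain, for Theorems 1 and 2 respectively,
$$R_T=\widetilde{\mathcal O}\Big(\frac{\Gamma_T}{1-\gamma}+\frac{d^2T(1-\gamma)}{c_\mu\Delta}\Big),\qquad
R_T=\widetilde{\mathcal O}\Big(\frac{\Gamma_T}{1-\gamma}+dT\sqrt{\frac{1-\gamma}{c_\mu}}\Big).$$
Substituting the stated values of $\gamma$ gives the two rates. For the first we may assume $\Delta\le m$, since otherwise no action is suboptimal. ∎

## C USEFUL RESULTS

**Self-concordance.** By Assumption 4, $e^z\dot\mu(z)$ is non-decreasing and $e^{-z}\dot\mu(z)$ is non-increasing. Comparing $z>S$ with $S$, and $z<-S$ with $-S$, gives for every $\xi\ge0$
$$\dot\mu(z)\ge c_\mu e^{-\xi}\qquad\text{whenever }|z|\le S+\xi.\tag{C1}$$

**Determinant inequality.** We have $\operatorname{tr}\Sigma_t\le1/(1-\gamma)$. For $\alpha\ge0$, AM–GM on the eigenvalues gives
$$\det(I+\alpha\Sigma_t)\le\Big(1+\frac{\alpha}{d(1-\gamma)}\Big)^d.\tag{C2}$$

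**Elliptical potential** (after Abbasi-Yadkori et al., 2011, and Russac et al., 2019). We have
$$\sum_{t=1}^T\|a_t\|_{V_t^{-1}}^2\le E_T.\tag{C3}$$

*Proof.* Let $z_t=\|a_t\|^2_{V_t^{-1}}\le c_\mu/\lambda$. Since $V_{t+1}\succeq\gamma(V_t+a_ta_t^\top)$, we have $\det V_{t+1}\ge\gamma^d(1+z_t)\det V_t$. Telescoping and applying (C2) with $\alpha=c_\mu/\lambda$,
$$\sum_{t=1}^T\log(1+z_t)\le dT\log\frac1\gamma+d\log\Big(1+\frac{c_\mu}{d\lambda(1-\gamma)}\Big).$$
Finally, $z_t\le(1+z_t)\log(1+z_t)\le(1+c_\mu/\lambda)\log(1+z_t)$. ∎

## D ON THE PUBLISHED CONSTANTS

Russac et al. (2021) state their bounds in terms of
$$F=T\log\frac1\gamma+\log\Big(1+\frac1{d\lambda(1-\gamma)}\Big).$$
For any $\kappa\ge\max(1,c_\mu)$, the inequality $\log(1+c_\mu z)\le\kappa\log(1+z)$, valid for $z\ge0$, gives
$$4E_T\le C^2dF,\qquad C=2\kappa\sqrt{2\max(1,1/\lambda)} .$$
With $C_1=2m\log T$, Theorems 1 and 2 thus give, respectively,
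$$R_T\le C_1\frac{\Gamma_T}{1-\gamma}+C^2\,\frac{d\beta^2}{c_\mu\Delta}F,\qquad
R_T\le C_1\frac{\Gamma_T}{1-\gamma}+C\,\frac{\beta\sqrt{dT}}{\sqrt{c_\mu}}\sqrt F .$$
The choice $\kappa=\max(1,k_\mu)$ makes the constants independent of $c_\mu$ and $\gamma$, as their statements require. The first inequality is their Theorem 1 with two of its four non-negative terms removed. The second is their Theorem 2.

Their appendix also gives explicit constants for Theorem 2. That computation bounds the regret of a round by $1$, in effect taking $m\le1$. In this case $c_\mu\le1/4$, because $\dot\mu$ is the variance of the reward, and we may take $\kappa=1$. We then recover their explicit bound, without its additive term $2k_\mu(2Sk_\mu+m)/(\lambda(1-\gamma))$.

**Remark.** For large $m$, that explicit bound needs a correction such as our factor $m$. Take $d=S=1$, $\mathcal A_t=\{-1,1\}$, binomial rewards with $m=T$ trials, and independent uniform signs $\theta_t^\star$, with $\Gamma_T=T$. The number of mistakes of any learner is $\mathrm{Binomial}(T,1/2)$, and each costs $T\tanh(1/2)$. So the regret is of order $T^2$ with probability tending to one. For $\delta=1/2$, $\gamma=1-T^{-1/2}$ and $\lambda=T\log T$, however, $\beta/\sqrt{c_\mu}=\mathcal O(T\sqrt{\log T})$ and $F=\mathcal O(\sqrt T)$. The explicit bound without the factor $m$ would then be $\mathcal O(T^{7/4}\sqrt{\log T})$.
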